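# Representation theorems for factor constraints in linear latent variable models

Claude

*Autonomous unpublished manuscript*

## Abstract

Silva (2006) used tetrad constraints to establish the existence of hidden variables when a few measures are impure. We treat models in which every measure may be impure and no minor of the covariance matrix need vanish. Suppose a linear causal graph entails exactly the constraints of the $k$-factor model. We show that its measures can be separated by $k$ operations, each of which conditions on a variable or randomizes one. The signs of the eigenvalues of the fitted factor covariance give the number of each. This holds exactly when the factor model has positive degrees of freedom, apart from one undecided case (nine measures, five factors). We also characterize all graphs that entail the pentad constraint.

## 1 CONTRIBUTION

A linear model on a directed acyclic graph (DAG) $G$ has one equation for each vertex $v$:

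$$X_v=\sum_{u\in\mathrm{pa}(v)} b_{uv}X_u+\omega_v\epsilon_v. \tag{1}$$

The errors $\epsilon_v$ are uncorrelated with unit variance, and $\omega_v>0$. We select $p$ observed variables $x=(X_1,\dots,X_p)$, called the *measures*, and use only their covariance matrix $\Sigma$. Nothing is assumed about $G$. It may have any number of hidden variables, and measures may cause hidden variables or each other.

The parameter vector $\theta=(b,\omega)$ is *generic* if its entries are algebraically independent over $\mathbb Q$. This strengthens faithfulness, and still excludes only a set of measure zero.

A *$k$-factor fit* is a decomposition

$$\Sigma=\Lambda\Phi\Lambda^\top+\Psi, \tag{2}$$

where $\Lambda$ is $p\times k$ of rank $k$, $\Phi$ is symmetric and nonsingular, and $\Psi$ is diagonal. Its *inertia* $(r,s)$ counts the positive and negative eigenvalues of $\Phi$. The fit is *proper* if $s=0$.

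What does a fit say about the graph that generated the data? For $k=1$ the answer is known. If four correlated measures satisfy all tetrad constraints, one variable of $G$ d-separates them (Silva et al., 2006, Lemma 9). The selection rules of Silva (2006) rest on this fact. Silva (2010) notes that tetrads cannot separate measures that share two latent parents, and suggests constraints of higher order.

The obvious guess, that $k$ factors mean $k$ separating variables, is false. Figure 1 shows why.

> (a) $T_1\to X_a\leftarrow T_2$, for $a=1,\dots,p$
>
> (b) $T\to X_a$ and $T\leftarrow S_a\to X_a$, for $a=1,\dots,p$
>
> Figure 1: Two graphs that entail exactly the two-factor constraints. In (b), every measure is confounded with the one latent that it measures. The covariances there have the form $\mathrm{Var}(T)\lambda_a\lambda_b+\lambda_a\gamma_b+\gamma_a\lambda_b$, a fit of inertia $(1,1)$.

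Earlier work gives graphical criteria for vanishing minors: the Tetrad Representation Theorem (Spirtes et al., 2000) and trek separation (Sullivant et al., 2010). For $p\le 2k+1$, however, the $k$-factor model entails no vanishing minor. Its constraints are of another kind, starting with the pentad of Kelley (1935); see Drton et al. (2007). Drton et al. (2020) explain some constraints beyond minors through nested determinants, but we know of no converse for factor constraints.

Other results either assume the structure or use more than second moments. Classical identification theory compares one factor model with another (Anderson and Rubin, 1956; Bekker and ten Berge, 1997). Rank-based discovery assumes structural conditions that include pure children (Huang et al., 2022; Dong et al., 2024). Dai et al. (2026) remove structural assumptions, but need non-Gaussian errors.

In the spirit of the desiderata of Silva (2006), we ask two things of a fit:

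1. which separations must hold in every graph that could have produced it;
2. when it gives the true covariances of variables in that graph.

Our contribution is to answer the first for any number of factors, with a sharp threshold. An answer to the second follows for proper fits.

## 2 MAIN RESULTS

Let $\mathcal F_{p,k}$ be the Zariski closure of the set of matrices (2). Its equations are the *$k$-factor constraints*. For $k<p$, such constraints exist if and only if

$$(p-k)^2>p+k \tag{3}$$

(Ledermann, 1937; Drton et al., 2007, Theorem 2). A graph *entails* a constraint if the constraint holds for all its parameter values. It *represents* the $k$-factor model if the polynomial constraints it entails are exactly the $k$-factor constraints.

A *separator* is a pair $(L,M)$ of vertex sets, possibly overlapping, with this property: once all edges into $M$ are deleted, $L$ d-separates every two measures outside $L$. Thus we randomize $M$ and condition on $L$. The *size* of the separator is $|L|+|M|$. Figure 1(a) has the separator $(\{T_1,T_2\},\emptyset)$, and Figure 1(b) has $(\{T\},\{T\})$.

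**Lemma 1** *A DAG with a separator of size at most $k$ entails all $k$-factor constraints.*

Our theorems are converses of this lemma. All proofs are in the appendix. We say that a fit of inertia $(r,s)$ is *realized* in the true model if:

- $s\le r$, and $G$ has a separator $(L,M)$ with $|L|=r$ and $|M|\le s$;
- $L$ contains no measure $a$ with $\Psi_{aa}\neq0$;
- if the fit is proper, then $x=\Lambda f+z$, where $f$ is an invertible linear transformation of $X_L$, $\mathrm{Cov}(f)=\Phi$, $\mathrm{Cov}(z)=\Psi$ and $\mathrm{Cov}(f,z)=0$;
- if the fit is proper, then for all but at most $k$ measures, the regression coefficients on $X_L$ are the effects of intervening on $X_L$.

### 2.1 Case 1: any number of factors

**Theorem 1** *Let $1\le k\le p-2$ and $(p,k)\ne(9,5)$. The following are equivalent:*

- *inequality (3) holds;*
- *every DAG that represents the $k$-factor model has a separator of size $k$.*

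*Under (3), for almost all parameter values of such a DAG, $\Sigma$ has a $k$-factor fit with a unique $\Psi$. This fit is realized, with $|M|=s$ and no measure in $L$.*

A single degree of freedom therefore suffices. With 14 measures and 9 factors, the model imposes one polynomial equation. A graph that entails this equation and no other must have a separator of size nine. If the fit is proper, nine variables of the true graph span the fitted factors.

Improper fits, which are usually discarded, also have a causal meaning. Each negative eigenvalue corresponds to a variable that must be randomized. Every inertia with $s\le r$ occurs: take $r$ latent parents of all measures, and confound $s$ of them as in Figure 1(b), each with its own confounders.

### 2.2 Case 2: the pentad

Theorem 1 concerns graphs that entail no further constraints. For two factors and five measures we can drop that restriction. The set $\mathcal F_{5,2}$ is defined by the *pentad* (Drton et al., 2007, Example 3):

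$$\sum_{\pi\in S_5}\mathrm{sgn}(\pi)\,\sigma_{\pi_1\pi_2}\sigma_{\pi_2\pi_3}\sigma_{\pi_3\pi_4}\sigma_{\pi_4\pi_5}\sigma_{\pi_5\pi_1}=0.$$

**Theorem 2** *A DAG entails the pentad on five measures if and only if at least one of the following holds:*

1. *it entails that the $2\times3$ covariance matrix between some two measures and the other three has rank at most one;*
2. *it entails all tetrad constraints on some four measures;*
3. *it has a separator of size at most two.*

Trek separation turns the first two conditions into statements about single choke points. So Theorem 2 is a purely graphical criterion, and does for the pentad what the Tetrad Representation Theorem does for the tetrad.

### 2.3 Case 3: structured loadings

For fits with zero loadings or other special structure, we give a test that uses only linear algebra. Take a $p\times(p-k)$ matrix whose columns span the orthogonal complement of the columns of $\Lambda$, and let $q_1,\dots,q_p$ be its rows.

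The fit is *identified* if the matrices $q_aq_a^\top$ are linearly independent. This is the usual Jacobian condition for local identifiability of $\Psi$ (Shapiro, 1985). The fit is *redundant* if deleting any one measure leaves an identified $k$-factor fit. The idea parallels vertex-redundant rigidity of frameworks (Tanigawa, 2015).

**Theorem 3** *If $\theta$ is generic, every redundant fit is realized.*

For example, a fit is redundant if any $p-2$ rows of $\Lambda$ contain two disjoint bases. This is the condition of Anderson and Rubin (1956) with one measure to spare.

Structure in the loadings can also resolve rotation. A *circuit* is a minimal linearly dependent set of rows of $\Lambda$.

**Corollary 1** *Let $\theta$ be generic and the fit proper and redundant. If the spans of some circuits intersect in a line $\mathbb Rw$, then $w^\top f$ is a multiple of a single variable of $G$. For two such lines, $w^\top\Phi w'$ is the covariance of the corresponding variables, up to their scale and sign.*

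This gives a causal justification for simple structure, which Reiersøl (1950) studied within the factor model. Take three correlated latents, and give each pair three measures that load on exactly that pair. No measure is pure and no tetrad vanishes. The fit is redundant, the three groups are circuits, and their spans meet pairwise in the three axes. Every generic model with this $\Sigma$ therefore contains the three latents, with the same correlations up to sign.

## 3 CONCLUSION

Factor constraints force separating variables as soon as they are testable, provided that separation includes randomization. No pure measure and no vanishing minor is needed.

Three limits should be stated. We have not settled Theorem 1 for $(p,k)=(9,5)$. Our fits have diagonal $\Psi$, so the results complement the rule of Silva (2006) for correlated errors and do not contain it. Finally, all statements concern the population covariance matrix.

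## APPENDIX: PROOFS

**Lemma 1** *A separator of size at most $k$ implies $\Sigma\in\mathcal F_{p,k}$.*

**Proof:** Let $X$ be the vector of all variables and write $\epsilon_v=\kappa_v^\top X$. The inverse covariance of $X$ is $K=\sum_v\kappa_v\kappa_v^\top$. Let $J$ be the diagonal indicator matrix of $M$. For $\eta>0$, the matrix $K_\eta=\sum_{v\notin M}\kappa_v\kappa_v^\top+\eta J$ is the inverse covariance of a model on the graph without edges into $M$.

By d-separation, the measure block of $K_\eta^{-1}$ is a diagonal matrix plus one of rank at most $|L|$. The matrices $K+\eta J$ and $K_\eta$ differ by rank at most $|M|$, and so do their inverses. Hence the measure block of $(K+\eta J)^{-1}$ lies in $\mathcal F_{p,k}$. Let $\eta\to0$. $\square$

### Notation and three facts

Fix a generic $\theta$ and an identified fit. Put $C=\Lambda\Phi\Lambda^\top$ and $m=p-k$, and let $U$ be the column space of $C$. A bar denotes the image in $\mathbb R^p/U\cong\mathbb R^m$, and $\equiv$ denotes equality modulo $U$. Thus $\bar e_a=q_a$. Since the fit is identified, the $q_a$ are nonzero and pairwise non-parallel.

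Write $q\odot q'=qq'^\top+q'q^\top$ and $\mathcal D=\mathrm{span}\{q_aq_a^\top\}$. For a linear combination $H$ of the errors, put $c_H=\mathrm{Cov}(x,H)$. Abbreviate $c_u=c_{X_u}$ and $t_v=c_{\epsilon_v}$, so that $x=\sum_vt_v\epsilon_v$. Let $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$ and $\mathcal H_v=\mathrm{span}\{X_u:u\in\mathrm{fa}(v)\}$. Note that $\epsilon_v\in\mathcal H_v$.

**(F1) The fit persists.** A semialgebraic set defined over $\mathbb Q$ that contains $\theta$ contains a neighbourhood of $\theta$, because no nonzero rational polynomial vanishes at $\theta$.

The tangent space at $C$ to the symmetric matrices of rank $k$ consists of those that vanish when reduced modulo $U$ on both sides. So identification says that $(C,\Psi)\mapsto C+\Psi$ is an immersion at the fit. It is then an embedding within a small rational box. The parameters whose covariance lies in the image of that box form a semialgebraic set over $\mathbb Q$ containing $\theta$.

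Hence the fit extends smoothly to nearby parameters. Any semialgebraic property over $\mathbb Q$ of $(\theta,C,\Psi)$ that holds at $\theta$ also holds nearby.

**(F2) Perturbing one equation.** For $H\in\mathcal H_v$, there is a direction in parameter space that adds $\omega_vH$ to the right side of (1) for $v$. Call it the *perturbation $(v,H)$*, and denote derivatives along it by dots. Then

$$\dot x=t_vH,\qquad \dot t_w=\mathrm{Cov}(H,\epsilon_w)\,t_v,\qquad \dot C+\dot\Psi=t_v\odot c_H.$$

Reducing the last equation modulo $U$ gives

$$\bar t_v\odot\bar c_H=\sum_a\dot\Psi_{aa}\,q_aq_a^\top\in\mathcal D. \tag{4}$$

**(F3) The form on $U$.** Let $C^+$ be the pseudoinverse. The form $\langle\mu,\mu'\rangle=\mu^\top C^+\mu'$ is nondegenerate on $U$, with inertia $(r,s)$. If $\mu=C\xi$, then $\nu^\top\xi=\langle\nu,\mu\rangle$ for all $\nu\in U$. If $\mu=C\xi$ and $\mu'=C\xi'$ vary smoothly with the parameters, the product rule gives

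$$\dot\mu\equiv\dot C\xi,\qquad \langle\mu,\mu'\rangle^{\textstyle\cdot}=\dot\mu^\top\xi'+\xi^\top\dot\mu'-\xi^\top\dot C\xi'. \tag{5}$$

Call a vertex $v$ *local* if $\bar t_v$ is a multiple, possibly zero, of some $q_a$. Lemma 2 reduces all three theorems to proving locality.

**Lemma 2** *If $\theta$ is generic, the fit is identified and every vertex is local, then the fit is realized.*

**Proof:** Let $V_0=\{v:t_v\in U\}$. For $a\ge1$, let $V_a$ be the set of $v$ for which $\bar t_v$ is a nonzero multiple of $q_a$. Write $t_v=\mu_v+\tau_v$ with $\mu_v\in U$, where $\tau_v=0$ on $V_0$ and $\tau_v=\alpha_ve_a$, $\alpha_v\ne0$, on $V_a$. By (F1), the classes are constant near $\theta$ and the decomposition is smooth. Put

$$y=\sum_v\mu_v\epsilon_v,\qquad z=\sum_v\tau_v\epsilon_v,\qquad \Gamma=\mathrm{Cov}(y,z)=\sum_v\mu_v\tau_v^\top.$$

The matrix $\mathrm{Cov}(z)$ is diagonal and agrees with $\Psi$ modulo $U$. By identification it equals $\Psi$. Therefore

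$$C=\mathrm{Cov}(y)+\Gamma+\Gamma^\top. \tag{6}$$

The columns of $C$, $\mathrm{Cov}(y)$ and $\Gamma$ lie in $U$, so those of $\Gamma^\top$ do too.

*Step 1: equations in $V_a$, $a\ge1$.* Let $v\in V_a$ and $H\in\mathcal H_v$. Under the perturbation $(v,H)$ we have $t_vH=\dot y+\dot z$. Take covariances with $z$ and reduce modulo $U$ on both sides. The left side becomes $\bar t_v\bar c_H^\top$.

If $\Pi$ is the orthogonal projection onto $U$, then $\dot y=\dot\Pi y+\Pi\dot y$. So $\mathrm{Cov}(\dot y,z)=\dot\Pi\Gamma+\Pi\,\mathrm{Cov}(\dot y,z)$, which reduces to zero. The matrix $\mathrm{Cov}(\dot z,z)$ is diagonal. Thus $\bar t_v\bar c_H^\top$ is symmetric, which forces

$$c_H=\nu_H+\gamma_He_a\quad\text{with }\nu_H\in U.$$

By (4), $\dot\Psi=2\alpha_v\gamma_He_ae_a^\top$. Then (5) shows that any $\mu$ varying smoothly in $U$ satisfies

$$\dot\mu\equiv\big(\alpha_v\langle\nu_H,\mu\rangle+\gamma_H\langle\mu_v,\mu\rangle\big)e_a. \tag{7}$$

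For $w\notin V_a$, reduce $\dot t_w=\dot\mu_w+\dot\tau_w$ modulo $U$ and compare coefficients of $q_a$:

$$\alpha_v\mathrm{Cov}(H,\epsilon_w)=\alpha_v\langle\nu_H,\mu_w\rangle+\gamma_H\langle\mu_v,\mu_w\rangle.$$

For $H=\epsilon_v$ this reads $0=2\alpha_v\langle\mu_v,\mu_w\rangle$. We conclude that

$$\langle\mu_v,\mu_w\rangle=0\quad\text{whenever }v,w\text{ are in different classes}, \tag{8}$$

$$\mathrm{Cov}(H,\epsilon_w)=\langle\nu_H,\mu_w\rangle\quad\text{for }w\notin V_a. \tag{9}$$

Equation (9) also holds for the measure $H=X_a$, for which $c_H=Ce_a+\Psi_{aa}e_a$ and $\nu_H=Ce_a$. Both sides then equal the $a$-th entry of $\mu_w$.

*Step 2: inertia.* Let $W=\mathrm{span}\{\mu_v\}$, and let $R$ be its orthogonal complement in $U$ for the form of (F3). The vector $\Gamma^\top C^+h=\sum_w\tau_w\langle\mu_w,h\rangle$ vanishes for $h\in R$. For $h=\mu_v$, (8) shows that it has at most one nonzero entry. It lies in $U$, so it vanishes in this case too. Equation (6) now gives

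$$\langle h,h'\rangle=\sum_w\langle h,\mu_w\rangle\langle h',\mu_w\rangle\qquad(h,h'\in W+R).$$

So the form vanishes on $R$, and $R\subseteq R^\perp=W$. It is positive semidefinite on $W$, hence positive definite on $W/R$. The space $U$ is isometric to the orthogonal sum of $W/R$ and $\dim R$ hyperbolic planes. Therefore $\dim W=r$ and $\dim R=s\le r$.

*Step 3: equations in $V_0$.* Put $F=\{v:t_v\in R\}\subseteq V_0$. Let $v\in V_0\setminus F$, so that $\langle\mu_v,\mu_v\rangle>0$, and apply a perturbation $(v,H)$. By (4), $\dot\Psi=0$ and $\dot C=\mu_v\odot c_H$. Since $\dot\mu_v=\dot t_v\in U$, (5) gives $\langle\mu_v,\mu_v\rangle c_H\equiv0$. Thus $c_H\in U$, and the columns of $\dot C$ lie in $U$.

For $w\notin V_0$, both $\dot\mu_w$ and $\dot t_w$ now lie in $U$. Hence $\dot\tau_w=0$ and $\dot\mu_w=\mathrm{Cov}(H,\epsilon_w)\mu_v$. Equation (8) persists near $\theta$, and differentiating it with (5) gives

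$$0=\langle\mu_v,\mu_v\rangle\big(\mathrm{Cov}(H,\epsilon_w)-\langle c_H,\mu_w\rangle\big).$$

So (9) holds for $a=0$ as well, with $\nu_H=c_H$, provided $v\notin F$.

*Step 4: the set $L$.* Say that a vertex $u$ *touches* the index $a\in\{0,\dots,p\}$ if $u\in\mathrm{fa}(v)$ for some $v\in V_a\setminus F$, or if $u$ is the measure $a$. Suppose $u$ touches two indices. Steps 1 and 3 give $c_u\in U$, and the two instances of (9) together cover every $w$. Hence

$$X_u=\langle c_u,y\rangle. \tag{10}$$

Expand $y=x-z=\sum_u\delta_uX_u$ by solving (1) for the errors. The $X_u$ are linearly independent, so $\delta_u\in U$. The $a$-th entry of $\delta_u$ is zero unless $u$ touches $a$.

Put $L=\{u:\delta_u\ne0\}$. No $e_a$ lies in $U$, so each $u\in L$ touches two indices. By (10) and the expansion, $X_L$ and the entries of $y$ span the same space. Its dimension is $\dim W$, so $|L|=r$. Conversely, (10) shows that every vertex touching two indices lies in $L$. If a measure $a$ lies in $L$, then $c_a\in U$, so $\Psi_{aa}=0$.

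*Step 5: the set $M$.* We use Menger's theorem, as do Sullivant et al. (2010). Let $M$ be a smallest vertex set meeting all directed paths from $F$ to the measures, including paths of length zero. There are $|M|$ vertex-disjoint paths of this kind. Setting the coefficients on them to one and all others to zero exhibits a nonzero minor. By genericity, $\{t_v:v\in F\}$ has rank at least $|M|$.

If all paths from a vertex $w$ to the measures meet $M$, splitting them at their first vertex in $M$ shows that $t_w\in\mathrm{span}\{t_v:v\in M\}$. So $F$ and $M$ give the same span, $M\subseteq F$, and $|M|\le\dim R=s$.

A vertex $v\in F\setminus M$ is not a measure, and all paths from its children to the measures meet $M$. Its children therefore lie in $F$, and $\delta_v=0$. Once the edges into $M$ are deleted, the descendants of $v$ all lie in $F\setminus M$. Thus $v$ is no longer an ancestor of any measure or any member of $L$.

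In the graph without edges into $M$, form the moral graph of the ancestors of $L$ and the measures. Each edge lies within $\mathrm{fa}(v)$ for some $v\notin F$, so its ends touch a common index. A vertex outside $L$ touches at most one index, and measure $a$ touches $a$. Hence no path avoiding $L$ joins two measures. By the moral graph criterion for d-separation (Lauritzen, 1996), $(L,M)$ is a separator.

*Step 6: proper fits.* If $s=0$, then $W=U$. By Step 2, the columns of $\Gamma$ lie in $U$ and are orthogonal to $U$, so $\Gamma=0$. Define $f$ by $y=\Lambda f$. Then (6) gives $\mathrm{Cov}(f)=\Phi$, and Step 4 shows that $f$ is an invertible transformation of $X_L$.

By (8) and definiteness, at most $k$ classes contain a nonzero $\mu_v$. For any other measure $a$, the residual $z_a$ involves only errors absent from $y$. These are not errors of vertices in $L$, since $X_v$ involves $\epsilon_v$. An intervention on $X_L$ amounts to changing the errors of $L$, so it leaves $z_a$ unchanged. The identity $X_a=(\Lambda f)_a+z_a$ then gives its effect. $\square$

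For $c\in\mathbb R^m$, put $Q(c)=\{q:\ qq^\top\in\mathcal D,\ q\odot c\in\mathcal D\}$.

**Lemma 3** *Let $\theta$ be generic and the fit identified. Suppose that, for every $c\ne0$, the set $Q(c)$ either contains no $q_a$ or lies in a union of two lines through the origin. Then every vertex is local.*

**Proof:** Comparing coefficients of $X_u$ in $x=\sum_vt_v\epsilon_v$ gives

$$\frac{t_u}{\omega_u}-\sum_{w\in\mathrm{ch}(u)}\frac{b_{uw}t_w}{\omega_w}-e_u=0, \tag{11}$$

where $e_u=0$ if $u$ is not a measure. Modulo $U$, every term lies in $Q(\bar c_u)$. This follows from (4), and for the last term from $c_u\equiv\Psi_{uu}e_u$.

Let $B$ be the set of non-local vertices. Let $\rho_u$ be the sum of the terms of (11) that involve some $t_v$ with $v\in B$. Then $\sum_{v\in B}t_v\epsilon_v=\sum_u\rho_uX_u$.

Suppose $\bar c_u\neq0$. If $Q(\bar c_u)$ contains no $q_a$, all other terms of (11) vanish modulo $U$. If it lies in two lines, the terms on each line sum to zero separately. Either way, $\bar\rho_u=0$. Taking covariances with $x$ now gives

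$$\sum_{v\in B}\bar t_v\bar t_v^\top=\sum_u\bar\rho_u\bar c_u^\top=0.$$

Each term on the left is nonzero and positive semidefinite, so $B$ is empty. $\square$

**Theorem 3** *If $\theta$ is generic, every redundant fit is realized.*

**Proof:** Redundancy says that, for each $a$, we have $q_a\ne0$ and the $q_bq_b^\top$ with $b\ne a$ stay independent modulo $q_a$. In particular the fit is identified.

If $q_a\odot c=\sum_bd_bq_bq_b^\top$, reducing modulo $q_a$ gives $d_b=0$ for $b\ne a$. Hence $c\in\mathbb Rq_a$. So if $c\neq0$ and $q_a\in Q(c)$, then $c$ is parallel to $q_a$. The same argument then gives $Q(c)\subseteq\mathbb Rq_a$. Apply Lemmas 3 and 2. $\square$

**Theorem 1** *For $1\le k\le p-2$ and $(p,k)\ne(9,5)$, inequality (3) holds if and only if every DAG representing the $k$-factor model has a separator of size $k$. In that case the fit is almost surely unique and realized.*

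**Proof:** If (3) fails, the complete DAG on the measures represents the model. In any of its separators, every vertex outside $L$ except the earliest must lie in $M$. The size is thus at least $p-1>k$.

Now assume (3), which says $p<\binom{m+1}2$ and implies $m\ge3$. We work over $\mathbb C$ and use two published results.

- **Free curves** (Kollár, 1996, Theorem II.3.11). A smooth projective variety $Z$ has countably many proper subvarieties with the following property. If $\varphi:\mathbb P^1\to Z$ passes through a point outside all of them, then $\varphi^*T_Z$ is globally generated. For nonconstant $\varphi$, this implies $\deg\varphi^*T_Z\ge2$.
- **Trisecant lemma** (Chiantini and Ciliberto, 2002, Proposition 2.6). If an irreducible nondegenerate projective variety has codimension at least $j$, the span of $j$ general points of it meets it in no other point.

*Step 1: a projective space of fits.* Give $\mathbb C^p\oplus\mathbb C^p$ its standard symplectic form, and regard it as a sum of $p$ planes, one for each measure. Let $Z$ be the set of triples $(D,N,P)$ such that:

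- $D=\bigoplus_aD_a$, where $D_a$ is a line in the $a$-th plane;
- $N$ is an $m$-dimensional subspace of $D$;
- $P$ is a Lagrangian subspace containing $N$.

This is a Lagrangian Grassmann bundle over a Grassmann bundle over $(\mathbb P^1)^p$, so it is smooth, projective and irreducible. Complex fits form a dense open subset. There, $D$ and $P$ are the graphs of $\Psi$ and $\Sigma$, and $N=D\cap P$. The image of $\pi(D,N,P)=P$ is therefore the closure of $\mathcal F_{p,k}$.

*Step 2: $\pi$ is birational onto its image.* At a general fit, the $q_a$ are general vectors. Their squares $q_aq_a^\top$ are independent, and some nonsingular quadric vanishes on all of them. Indeed, these conditions are jointly open, and general points of a nonsingular quadric satisfy them. So $\pi$ is generically finite, and every preimage of a general $\Sigma$ is such a fit.

At each preimage, the image of $d\pi$ is the tangent space of $\mathcal F_{p,k}$ at $\Sigma$. Its annihilator is the space of symmetric $\Omega$ with zero diagonal and $\Omega U=0$. These are the quadrics through the $q_a$, so their common kernel is $U$. Hence $\Sigma$ determines $U$, and then $\Psi$ by identification. For real $\Sigma$ the fit is real, by conjugation. This is the complex form of the uniqueness theorem of Bekker and ten Berge (1997).

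Let $G$ represent the model. Then almost every $\theta$ is generic and gives a $\Sigma$ outside any prescribed countable family of proper subvarieties of $\mathcal F_{p,k}$. Fix such a $\theta$. We show that every vertex is local.

*Step 3: $m\ge5$.* Let $t_v\ne0$. Varying $\omega_v$ moves $\Sigma$ along the line $\Sigma+\eta\,t_vt_v^\top$, which therefore lies in $\mathcal F_{p,k}$. By Step 2, this line lifts to a nonconstant morphism $\varphi:\mathbb P^1\to Z$. By the choice of $\theta$, $\deg\varphi^*T_Z\ge2$.

Along $\varphi$, regard $D_a$, $N$ and $P$ as vector bundles. Write $\deg D_a=-d_a$, $d=\sum_ad_a$ and $\deg N=-n$. The bundle $P$ is the sum of a constant subspace and $\mathcal O(-1)$, so $\deg P=-1$. The three levels of $Z$ have tangent bundles of the following degrees:

- the tangent bundle of $(\mathbb P^1)^p$ has degree $2d$;
- $\mathrm{Hom}(N,D/N)$ has degree $pn-md$;
- $\mathrm{Sym}^2(P/N)^*$ has degree $(k+1)(1-n)$.

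Adding these gives

$$2\le k+1+(m-1)n-(m-2)d. \tag{12}$$

The symplectic form pairs $D/N$ with $P/N$, and the pairing is nondegenerate wherever $D\cap P=N$. Its determinant is a nonzero section of a line bundle of degree $(d-n)+(1-n)$. Hence $2n\le d+1$. Substituting in (12) yields

$$(m-3)(d-1)\le2k.$$

Since $m\ge5$, we get $d\le k+1\le\binom m2$, where the last inequality is (3).

If $d_a=0$, then $\Psi_{aa}$ is constant along the line. So (4) expresses $\bar t_v\bar t_v^\top$ as a combination of at most $\binom m2$ of the $q_aq_a^\top$. The variety of symmetric $m\times m$ matrices of rank one has codimension $\binom m2$, and the $q_a$ are general. By the trisecant lemma, $\bar t_v$ is a multiple of some $q_a$.

*Step 4: $m\le4$.* For $(p,k)=(4,1),(5,1),(6,2),(7,3)$ we have $p-1\le\binom m2$. A general fit is then redundant, and Theorem 3 applies. Two cases remain, and we check the hypothesis of Lemma 3 in each. Note that $Q(c)$ consists of the common zeros $q$ of the quadrics $\Omega$ through the $q_a$ that also satisfy $\Omega(q,c)=0$ for all these quadrics.

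For $(5,2)$, the five points lie on a unique conic, which is nonsingular. Projectively, $Q(c)$ is its intersection with the polar line of $c$, so it has at most two points.

For $(8,4)$, the quadrics form a general pencil in $\mathbb P^3$. Its base locus is a smooth irreducible quartic curve that lies in no plane, and the $q_a$ are general points of this curve.

If the equations $\Omega(\cdot,c)=0$ define a projective line, that line meets the curve in at most two points, since the curve is cut out by quadrics and contains no line. Otherwise $c$ is the vertex of one of the four cones in the pencil, and the equations define one of four planes. These planes contain finitely many points of the curve, and so contain no $q_a$.

*Step 5.* By Lemma 2 the fit is realized. If $|M|<s$, Lemma 1 would put all covariance matrices of $G$ in $\mathcal F_{p,k-1}$, which has smaller dimension. So $|M|=s$ and the separator has size $k$. A general fit has every $\Psi_{aa}\ne0$, so $L$ contains no measure. $\square$

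**Theorem 2** *A DAG entails the pentad if and only if it satisfies one of the three conditions of Section 2.2.*

**Proof:** *Sufficiency.* Under condition 1, rescaling and continuity reduce to the case in which the two rows of the block are equal. Exchanging the two measures then fixes all off-diagonal covariances and changes the sign of the pentad, so it vanishes.

Under condition 2, let the remaining measure be 5. Grouping terms by $\sigma_{5a}\sigma_{5b}$, each coefficient is a multiple of a tetrad difference on the other four measures. Condition 3 suffices by Lemma 1.

*Necessity.* Take a generic $\theta$. Any rational polynomial constraint that holds at $\theta$ is entailed. Since $\Sigma\in\mathcal F_{5,2}$, there is a triple $(D,N,P)\in Z$ with $P$ the graph of $\Sigma$.

Let $I$ be the set of $a$ for which $D_a=0\oplus\mathbb Ce_a$. Every other $D_a$ has a finite slope $\Psi_{aa}$. The elements of $N$ have the form $(\xi,\Sigma\xi)$, with $\xi_a=0$ for $a\in I$. Thus the submatrix of $\Sigma-\Psi$ indexed by the complement of $I$ has a kernel of dimension at least three, and $|I|\le2$.

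If $|I|=1$, this $4\times4$ submatrix has rank at most one, which gives condition 2. If $|I|=2$, three measures are uncorrelated. With any fourth measure they give condition 2.

Suppose $I$ is empty and condition 1 fails. Then the complex matrix $C=\Sigma-\Psi$ has rank two, and in $C=\Lambda\Phi\Lambda^\top$ any two rows of $\Lambda$ are independent. So every $2\times2$ minor of $C$ is nonzero. The vanishing minor with rows $\{a,b,c\}$ and columns $\{a,d,e\}$ then expresses $C_{aa}$ rationally in the off-diagonal entries of $\Sigma$. Hence the fit is real.

No nonzero vector of $U$ has two zero entries, so any three of the $q_a$ are independent. Five such points lie on exactly one conic, and it is nonsingular. The fit is therefore identified, and each $Q(c)$ has at most two projective points, as before. Lemmas 3 and 2 give condition 3. $\square$

**Corollary 1** *For a proper redundant fit at generic $\theta$, a line that is an intersection of circuit spans corresponds to a single variable of $G$.*

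**Proof:** Use the notation of Lemma 2. Let $A$ index a circuit, and put $Y_A=\mathrm{span}\{y_a:a\in A\}$. By (F1), near $\theta$ there is a smooth vector $\xi$ with support $A$ and $\xi^\top U=0$.

Suppose $u\in L$ touches some $a\in A$. If $u$ is the measure $a$, then $\Psi_{aa}=0$ and $X_u=y_a\in Y_A$. Otherwise $u\in\mathrm{fa}(v)$ for some $v\in V_a$. Differentiate $\xi^\top\mu=0$ along the perturbation $(v,X_u)$. Since $c_u\in U$, (7) gives

$$\dot\xi^\top\mu+\xi_a\alpha_v\langle c_u,\mu\rangle=0\qquad(\mu\in U).$$

Taking $\mu=y$ and using (10) shows again that $X_u\in Y_A$.

Conversely, each $y_a$ is a combination of the members of $X_L$ that touch $a$. So $Y_A$ is spanned by a subset of the basis $X_L$, and the same holds for any intersection of such spaces. The isomorphism $w\mapsto w^\top f$ carries the span of the circuit onto $Y_A$. An intersection of dimension one is therefore spanned by one variable. The covariance formula follows from $\mathrm{Cov}(f)=\Phi$. $\square$
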